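\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}
\def\F{\mathcal F}
\def\tod{\stackrel{D}{\to}}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A short proof of the limit theorems for efficient response-adaptive randomization with prioritized composite endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficient randomized-adaptive design was recently extended to multi-arm trials whose target allocation depends on the net treatment benefits of generalized pairwise comparisons. A short, self-contained proof is given of the strong consistency, iterated-logarithm rates, asymptotic normality and semiparametric efficiency of that design. It rests on one comparison lemma: the allocation counts follow a martingale with bounded increments as closely as the estimated target does, down to logarithmic accuracy. Two applications of the lemma give an almost sure expansion of the counts, from which the limit theorems are read off. The increments of the estimated target, which are the main difficulty in the standard argument, are never needed. The bound on the distance between the counts and their estimated target also improves, from $o_P(n^{1/2})$ to $O(\log n)$ almost surely.
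\end{abstract}

\section{Introduction}
\label{sec:intro}

A response-adaptive trial uses the outcomes seen so far to estimate a desirable allocation and steers later assignments toward it. The efficient randomized-adaptive design of \citet{HZH} does this by lowering the assignment probability of an arm that is ahead of its estimated target, and it attains the variance bound of \citet{HRZ}. \citet{AHZ} gave a version for several arms. \citet{Muk} let the target depend on the net treatment benefits of \citet{Buyse}, whose estimators are two-sample $U$-statistics, so that a hierarchy of endpoints can drive the allocation. The main result of that paper, stated as its Theorems~1--3, gives almost sure rates, asymptotic normality and efficiency.

The standard proof is due to \citet{HZH}. It goes back from stage $n$ to the last stage $l$ at which an arm was not over-allocated, and bounds the change in the estimated target between $l$ and $n$. This takes a preliminary consistency argument, two backward maximal inequalities joined at an intermediate scale, and separate treatments of the bounds in probability and almost surely. \citet{Muk} follows this route and adds a conditioning argument for the $U$-statistics. \citet{YDK} use the same template for a broad family of allocation rules. \citet{Zhang26} covers further rules by stochastic approximation, Gaussian approximation and Gaussian comparison. These last two papers work with per-arm estimators that have a linear representation. \citet{BFZ} treat targets that are functionals of the distribution functions of real responses, by martingale and empirical-process methods, and obtain semiparametric efficiency under conditions to be verified for each target.

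The present proof keeps the last-passage time of \citet{HZH}, but compares the counts with a martingale instead of with the estimated target. The size of the estimation error then matters only at the single stage $l$, and what happens between $l$ and $n$ is controlled by Azuma's inequality. Comparison with the zero martingale gives consistency and the iterated-logarithm rate together. Comparison with the projection martingale gives everything else.

The other ingredients are known. Almost sure approximations of allocation counts, reached after a first pass at the iterated-logarithm scale, are familiar for smooth rules \citep{HZ,Zhang06}. The decomposition of a $U$-statistic into martingales is that of \citet{Hoeffding}. The lower bound combines the likelihood expansion for adaptive designs \citep{HRZ,Armstrong} with the information-inequality argument of \citet{HL}.

The outcome is threefold. First, the rates and asymptotic normality follow from two short lemmas and textbook facts about martingales; no result on adaptive designs or $U$-statistics is assumed. Second, the tracking error is shown to be $O(\log n)$ almost surely, with or without delayed responses. Third, the efficiency bound is proved directly under adaptive sampling, with the role of regularity made explicit. Section~\ref{sec:framework} describes the design, \S\ref{sec:asymptotics} states the results, and \S\ref{sec:discussion} discusses their scope. The theorems are proved in the Appendix.

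\section{Framework}
\label{sec:framework}

\subsection{Arms, responses and pairwise comparisons}

Patients are assigned one at a time to $K\geq2$ arms. Let $X_{i,k}$ indicate that patient $i$ receives arm $k$, and put $N_{n,k}=\sum_{i\leq n}X_{i,k}$ and $N_n=(N_{n,1},\ldots,N_{n,K})^\T$. The response $Y_i$ is the patient's whole observed record, including any censoring indicators; its law on arm $k$ is $P_k$. The $\sigma$-field $\F_n$ is generated by the first $n$ assignments and responses, together with any auxiliary variables placed in $\F_0$. A \emph{design} specifies $p_{i,k}=\pr(X_{i,k}=1\mid\F_{i-1})$ as a function of the history that does not depend on $P=(P_1,\ldots,P_K)$.

Two records $x,y$ are compared endpoint by endpoint in order of priority, and $h(x,y)$ is $1$, $-1$ or $0$ according as $x$ wins, loses or ties. All that matters below is that $h$ is a fixed measurable function with $|h|\leq1$. For $j<k$, the net benefit and its estimator are
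\[
\Delta_{jk}=\iint h(x,y)\,dP_j(x)\,dP_k(y),\qquad
\hat\Delta_{n,jk}=\frac1{N_{n,j}N_{n,k}}\sum_{i,i'\leq n}X_{i,j}X_{i',k}\,h(Y_i,Y_{i'}).
\]
They form vectors $\Delta$ and $\hat\Delta_n$ in the cube $[-1,1]^d$, where $d=K(K-1)/2$.

\subsection{Decomposition of the net benefit}

For $j<k$, define
\begin{gather*}
\varphi_{j,jk}(x)=\int h(x,y)\,dP_k(y)-\Delta_{jk},\qquad
\varphi_{k,jk}(y)=\int h(x,y)\,dP_j(x)-\Delta_{jk},\\
g_{jk}(x,y)=h(x,y)-\Delta_{jk}-\varphi_{j,jk}(x)-\varphi_{k,jk}(y),
\end{gather*}
and set $\varphi_{l,jk}=0$ for $l\notin\{j,k\}$. The $\mathbb R^d$-valued function $\varphi_l=(\varphi_{l,jk})_{j<k}$ is bounded and has mean zero under $P_l$. Also $|g_{jk}|\leq4$, and $g_{jk}$ integrates to zero in $x$ under $P_j$ and in $y$ under $P_k$. Put
\[
Q_{n,k}=\sum_{i\leq n}X_{i,k}\varphi_k(Y_i),\qquad
R_{n,jk}=\sum_{i,i'\leq n}X_{i,j}X_{i',k}\,g_{jk}(Y_i,Y_{i'}).
\]
Summing the definition of $g_{jk}$ over pairs of patients gives the identity
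\begin{equation}
\label{eq:hoeffding}
\hat\Delta_n-\Delta=\sum_{k=1}^K\frac{Q_{n,k}}{N_{n,k}}+\left(\frac{R_{n,jk}}{N_{n,j}N_{n,k}}\right)_{j<k}.
\end{equation}

\subsection{The multi-arm efficient randomized-adaptive design}

Fix $\alpha\in(0,1)$ and a target function $\rho:\mathbb R^d\to(0,1)^K$ whose coordinates sum to one. Write $\upsilon=\rho(\Delta)$ and $\hat\rho_m=\rho(\hat\Delta_m)$. Restricted randomization first places $m_0\geq1$ patients on each arm. For $m\geq Km_0$, let $\mathcal O_m=\{k:N_{m,k}>m\hat\rho_{m,k}\}$ and $\mathcal U_m=\{k:N_{m,k}<m\hat\rho_{m,k}\}$ be the over- and under-allocated arms. The design of \citet{Muk} uses
\begin{equation}
\label{eq:design}
p_{m+1,k}=
\begin{cases}
\alpha\hat\rho_{m,k},&k\in\mathcal O_m,\\
\hat\rho_{m,k}+(1-\alpha)|\mathcal U_m|^{-1}\sum_{j\in\mathcal O_m}\hat\rho_{m,j},&k\in\mathcal U_m,\\
\hat\rho_{m,k},&\text{otherwise}.
\end{cases}
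\end{equation}

\section{Asymptotic properties}
\label{sec:asymptotics}

\subsection{Conditions}

\begin{condition}
\label{cond:A}
The $l$th patient on arm $k$ has response $\xi_{l,k}$, with law $P_k$. The $\xi_{l,k}$ are independent of one another, of $\F_0$ and of the random numbers used for assignment.
\end{condition}

\begin{condition}
\label{cond:B}
The function $\rho$ is continuous, and it is twice differentiable at $\Delta$.
\end{condition}

These are the conditions of \citet{Muk}, without the requirements on censoring, which are not needed, and on the variances of the projections, which hold automatically. An event determined by $\F_{i-1}$ and the $i$th assignment, on which $N_{i-1,k}=l$, does not involve $\xi_{l+1,k}$. Condition~\ref{cond:A} therefore gives
\begin{equation}
\label{eq:fresh}
\pr(X_{i,k}=1,\ Y_i\in A\mid\F_{i-1})=p_{i,k}P_k(A)
\end{equation}
for every measurable $A$, and it is used only through this formula.

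Let $G$ be the $K\times d$ derivative of $\rho$ at $\Delta$, let $\lambda_n=(n\log\log n)^{1/2}$, and define
\[
Z_n=\sum_{k=1}^K\frac{Q_{n,k}}{\upsilon_k},\qquad
\Sigma=\sum_{k=1}^K\frac1{\upsilon_k}\int\varphi_k\varphi_k^\T\,dP_k,\qquad
V=G\Sigma G^\T.
\]
By \eqref{eq:fresh}, $Q_{n,k}$ and $Z_n$ are martingales with bounded increments. The matrix $V$ is the $\sigma^2_{\textsc{gpc}}$ of \citet{Muk}.

\subsection{Main results}

\begin{theorem}
\label{thm:rates}
Under Conditions~\ref{cond:A} and \ref{cond:B}, design \eqref{eq:design} satisfies, almost surely,
\begin{equation}
\label{eq:main}
n(\hat\Delta_n-\Delta)=Z_n+O(\log n),\qquad N_n=n\upsilon+GZ_n+O(\log n),
\end{equation}
and
\begin{equation}
\label{eq:rates}
N_n-n\hat\rho_n=O(\log n),\qquad \hat\Delta_n-\Delta=O(\lambda_n/n),\qquad N_n-n\upsilon=O(\lambda_n).
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:clt}
Under the same conditions and design,
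\[
n^{1/2}(\hat\Delta_n-\Delta)\tod N(0,\Sigma),\qquad n^{1/2}(N_n/n-\upsilon)\tod N(0,V).
\]
\end{theorem}

Efficiency refers, as in \citet{Muk}, to the model in which the response laws are unrestricted. A \emph{score} is a collection $s=(s_1,\ldots,s_K)$ of bounded functions with $\int s_k\,dP_k=0$. For large $n$, let $P^{n,s}$ be the law of a trial of $n$ patients with response laws $(1+n^{-1/2}s_k)\,dP_k$, and let $\Delta^{n,s}$ be the corresponding net benefit. An $\F_n$-measurable statistic $T_n$ \emph{has limit laws} $H_s$ if, for every score $s$,
\[
n^{1/2}\{T_n-\rho(\Delta^{n,s})\}\tod H_s\quad\text{under }P^{n,s}.
\]
It is \emph{regular} if $H_s$ does not depend on $s$.

\begin{theorem}
\label{thm:eff}
Assume Conditions~\ref{cond:A} and \ref{cond:B}.

(i) Under design \eqref{eq:design}, $N_n/n$ is regular, with limit law $N(0,V)$.

(ii) Take any design for which $N_n/n\to\upsilon$ in probability under $P$, and any statistic $T_n$ with limit laws $H_s$. Then
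\begin{equation}
\label{eq:minimax}
\sup_s\int(a^\T x)^2\,dH_s(x)\geq a^\T Va\qquad(a\in\mathbb R^K).
\end{equation}
If $T_n$ is regular and its limit law has covariance matrix $V'$, then $V'-V$ is positive semidefinite.
\end{theorem}

Theorems~\ref{thm:rates} and \ref{thm:clt} contain Theorems~1 and 2 of \citet{Muk}. In particular, the first bound in \eqref{eq:rates} implies both of the tracking bounds stated there, $o_P(n^{1/2})$ and $O(\lambda_n)$ almost surely.

\begin{remark}[the class of competing designs]
\label{rem:class}
Theorem~3 of \citet{Muk} concerns designs that follow $\rho(\tilde\Delta_n)$, where $\tilde\Delta_n$ is an asymptotically linear estimator of $\Delta$ which the proof there takes to be regular. By the delta method $T_n=\rho(\tilde\Delta_n)$ is then regular, so its asymptotic covariance is at least $V$ by Theorem~\ref{thm:eff}(ii). The bound passes to $N_n/n$ in both cases considered in that proof: when the lag $N_n-n\rho(\tilde\Delta_n)$ is $o_P(n^{1/2})$, and when it adds a nonnegative term to the variance. The choice $T_n=N_n/n$ covers, in addition, every design with regular allocation proportions, however it is constructed. Part (i) gives attainment.
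\end{remark}

\subsection{Example: why regularity is needed}
\label{subsec:example}

Take $K=2$, real responses, $h(x,y)=\mathrm{sign}(x-y)$, and $\rho_1(z)=1/2+z/4$ near $[-1,1]$. If the arms have the same continuous law, then $\Delta=0$ and $V_{11}=1/12$. Now run \eqref{eq:design} with the Hodges-type estimator $\tilde\Delta_m=\hat\Delta_m1(|\hat\Delta_m|>m^{-1/4})$. Step~1 of \S A3 still gives $\hat\Delta_m-\Delta=O(\lambda_m/m)$, so eventually $\tilde\Delta_m=\hat\Delta_m$ if $\Delta\neq0$, and $\tilde\Delta_m=0$ if $\Delta=0$. In the first case the rest of \S A3 is unchanged. In the second, Lemma~\ref{lem:compare} gives $N_n=n\upsilon+O(\log n)$, and the asymptotic variance is zero.

The estimator $\tilde\Delta_n$ is asymptotically linear under every $P$, and the design can also be viewed as following $\rho(\hat\Delta_n)$ with a lag of $o(n)$. Thus the variance bound at a single $P$ fails if either regularity or the restriction on the lag is dropped from Remark~\ref{rem:class}. The local bound \eqref{eq:minimax} needs neither.

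\subsection{Delayed responses}

Suppose that $\xi_{l,k}$ is fully known only after $\tau_{l,k}$ further enrolments. Until then, comparisons involving it receive provisional scores in $[-1,1]$ determined by the history. Call the resulting estimator $\tilde\Delta_m$.

\begin{condition}
\label{cond:C}
The delays are independent and identically distributed within each arm, have finite means, and are independent of the responses and the random numbers used for assignment.
\end{condition}

\begin{proposition}
Under Conditions~\ref{cond:A}--\ref{cond:C}, Theorems~\ref{thm:rates}--\ref{thm:eff} hold with $\tilde\Delta_m$ in place of $\hat\Delta_m$, both in the design and in the conclusions.
\end{proposition}

\begin{proof}
Place the delays in $\F_0$, and put $J_k(n)=\sum_{l\leq n}1(\tau_{l,k}>n-l)$. At stage $m$, at most $J_k(N_{m,k})$ records on arm $k$ are incomplete. Independence gives $Ee^{J_k(n)}\leq\exp\{(e-1)(1+E\tau_{1,k})\}$, so $J_k(n)=O(\log n)$ almost surely by Markov's inequality and the Borel--Cantelli lemma. Since $\tilde\Delta_m$ lies in the cube, the counts grow linearly as in Step~1 of \S A3, and hence $n(\tilde\Delta_n-\hat\Delta_n)=O(\log n)$. Thus \eqref{eq:linear} holds for $\tilde\Delta_n$, and the proofs use nothing further about the estimator.
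\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof uses two features of the allocation rule: every arm has probability bounded away from zero, and an over-allocated arm has probability at most $\alpha\hat\rho_{m,k}$. The second is the defining property of the family of \citet{YDK}. Rules whose correction vanishes near the target, such as some of those of \citet{Zhang26}, are not covered. The kernel is fixed, as in the definition of the net benefit in \citet{Muk}; scores re-estimated from Kaplan--Meier curves would need their own version of \eqref{eq:linear}.

The argument never conditions on the allocation counts. \citet{Muk} does so in order to apply a fixed-sample variance formula, but the counts carry information about the responses. For instance, take design \eqref{eq:design} with $m_0=1$ and the target and identical arms of \S\ref{subsec:example}. Given $N_3=(2,1)^\T$, arm~1 has won the first comparison with probability $1-\alpha/4$ rather than $1/2$. Lemma~\ref{lem:remainder} replaces that step and holds under every design.

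\appendix
\section*{Appendix}
\subsection*{Proofs}

Four standard facts about a martingale $M_n$ with $M_0=0$ are used. The first three assume that its increments are bounded by a constant $B$.
\begin{itemize}
\item[(M1)] For real $M_n$, $l<n$ and $x>0$, $\pr(M_n-M_l\geq x)\leq\exp[-x^2/\{2B^2(n-l)\}]$ \citep{Azuma}.
\item[(M2)] $M_n=O(\lambda_n)$ almost surely. This is the upper bound in the law of the iterated logarithm \citep{Azuma}.
\item[(M3)] If $n^{-1}\sum_{i\leq n}\cov(M_i-M_{i-1}\mid\F_{i-1})$ tends in probability to a constant matrix $\Gamma$, then $n^{-1/2}M_n\tod N(0,\Gamma)$ \citep[Corollary~3.1, with the Cram\'er--Wold device]{HH}.
\item[(M4)] If $0<c_n\uparrow\infty$ and $\sum_nE(M_n-M_{n-1})^2/c_n^2<\infty$, then $M_n=o(c_n)$ almost surely \citep[Theorem~2.18]{HH}.
\end{itemize}
Order symbols without a subscript hold almost surely, with constants that may depend on the sample path.

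\vspace{6pt}\noindent\textit{A1. Comparison with a martingale}\par

\begin{lemma}
\label{lem:compare}
Let rule \eqref{eq:design} be run with any adapted probability vectors $\hat\rho_m$. Let $W_n$ be an $\mathbb R^K$-valued martingale with bounded increments and $W_0=0$. Let $b_n$ $(n\geq3)$ be positive and nondecreasing, with $\log n=O(b_n)$ and $b_n=o(n)$. If
\[
n\hat\rho_n=n\upsilon+W_n+O(b_n),
\]
then $N_n=n\upsilon+W_n+O(b_n)$.
\end{lemma}

\begin{proof}
Fix $k$, and put $c=(1-\alpha)\upsilon_k/2$ and $D_{n,k}=N_{n,k}-n\upsilon_k-W_{n,k}$. The martingale $M_n=\sum_{i\leq n}(X_{i,k}-p_{i,k})-W_{n,k}$ has increments bounded by some $B$, and
\begin{equation}
\label{eq:drift}
D_{n,k}=D_{l,k}+M_n-M_l+\sum_{m=l}^{n-1}(p_{m+1,k}-\upsilon_k)\qquad(l\leq n).
\end{equation}
By (M1) and the inequality $(u+x)^2\geq4ux$,
\[
\pr\{M_n-M_l\geq c(n-l)+x\}\leq\exp(-2cx/B^2).
\]
For $x=2B^2c^{-1}\log n$ the right side is $n^{-4}$, which is summable over all pairs $l<n$. The Borel--Cantelli lemma gives
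\begin{equation}
\label{eq:max}
\max_{l\leq n}\{M_n-M_l-c(n-l)\}=O(\log n).
\end{equation}

The rest is pathwise. The hypothesis and (M2) give $\hat\rho_m\to\upsilon$, so there is an $r\geq\max(3,Km_0)$ such that $\alpha\hat\rho_{m,k}\leq\upsilon_k-c$ for all $m\geq r$. For $n\geq r$, let $l$ be the last stage in $[r,n]$ at which arm $k$ is not over-allocated, with $l=r$ if there is none. Either $l=r$ or $D_{l,k}\leq l\hat\rho_{l,k}-l\upsilon_k-W_{l,k}$. In both cases $D_{l,k}\leq Cb_n$, with $C$ independent of $n$.

In the sum in \eqref{eq:drift}, the term $m=l$ is at most $1-c$. Every later term is at most $-c$, because the arm is then over-allocated. Hence, by \eqref{eq:max},
\[
D_{n,k}\leq Cb_n+1+M_n-M_l-c(n-l)\leq C'b_n.
\]
This holds for each $k$. The coordinates of $N_n$ and of $n\hat\rho_n$ both sum to $n$, so the hypothesis gives $\sum_kD_{n,k}=O(b_n)$. The upper bounds therefore imply matching lower bounds.
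\end{proof}

\vspace{6pt}\noindent\textit{A2. The remainder in the decomposition}\par

\begin{lemma}
\label{lem:remainder}
Under Condition~\ref{cond:A} and any design, $R_{n,jk}=o(n\log n)$ for all $j<k$.
\end{lemma}

\begin{proof}
Drop the subscript $jk$, and put
\[
A_n(x)=\sum_{i\leq n}X_{i,k}\,g(x,Y_i),\qquad A'_n(y)=\sum_{i\leq n}X_{i,j}\,g(Y_i,y).
\]
For fixed $x$ and $y$ these are martingales with increments bounded by $4$, so their second moments are at most $16n$. Now
\[
R_n-R_{n-1}=X_{n,j}A_{n-1}(Y_n)+X_{n,k}A'_{n-1}(Y_n).
\]
Since $\int A_{n-1}\,dP_j=\int A'_{n-1}\,dP_k=0$, \eqref{eq:fresh} shows that $R_n$ is a martingale. Since $X_{n,j}X_{n,k}=0$, it also gives
\[
E(R_n-R_{n-1})^2=E\left\{p_{n,j}\int A_{n-1}^2\,dP_j+p_{n,k}\int(A'_{n-1})^2\,dP_k\right\}\leq32n.
\]
As $\sum_{n\geq2}n/(n\log n)^2<\infty$, the result follows from (M4).
\end{proof}

\vspace{6pt}\noindent\textit{A3. Proof of Theorems~\ref{thm:rates} and \ref{thm:clt}}\vspace{2pt}\par

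\emph{Step 1 (the estimated target).} Each $\rho_k$ has a positive minimum on the cube, so $p_{m+1,k}\geq\alpha\hat\rho_{m,k}\geq\kappa$ for some constant $\kappa>0$ and all $m\geq Km_0$. By (M2), $N_{n,k}=\sum_{i\leq n}p_{i,k}+O(\lambda_n)$, and hence $n/N_{n,k}=O(1)$. Identity \eqref{eq:hoeffding} and Lemma~\ref{lem:remainder} now give
\begin{equation}
\label{eq:linear}
n(\hat\Delta_n-\Delta)=\sum_{k=1}^K\frac n{N_{n,k}}\,Q_{n,k}+O(\log n).
\end{equation}
By (M2) this is $O(\lambda_n)$, which is the second bound in \eqref{eq:rates}. Taylor's formula at $\Delta$ and $\lambda_n^2/n=\log\log n$ then give
\begin{equation}
\label{eq:taylor}
n\hat\rho_n=n\upsilon+nG(\hat\Delta_n-\Delta)+O(\log\log n).
\end{equation}

\emph{Step 2 (two comparisons).} By Step~1, $n\hat\rho_n=n\upsilon+O(\lambda_n)$. Lemma~\ref{lem:compare} with $W_n=0$ gives $N_n=n\upsilon+O(\lambda_n)$, the third bound in \eqref{eq:rates}. Thus $n/N_{n,k}=1/\upsilon_k+O(\lambda_n/n)$, and \eqref{eq:linear} and \eqref{eq:taylor} become
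\[
n(\hat\Delta_n-\Delta)=Z_n+O(\log n),\qquad n\hat\rho_n=n\upsilon+GZ_n+O(\log n).
\]
Lemma~\ref{lem:compare} with $W_n=GZ_n$ gives $N_n=n\upsilon+GZ_n+O(\log n)$. Subtraction gives $N_n-n\hat\rho_n=O(\log n)$, and Theorem~\ref{thm:rates} is proved.

\emph{Step 3 (normality).} Under any design with $N_n/n\to\upsilon$ in probability, (M2) shows that $n^{-1}\sum_{i\leq n}p_{i,k}\to\upsilon_k$ in probability. For bounded vector functions $f_k$ with $\int f_k\,dP_k=0$, \eqref{eq:fresh} and (M3) therefore give
\begin{equation}
\label{eq:clt}
n^{-1/2}\sum_{i\leq n}\sum_kX_{i,k}f_k(Y_i)\tod N\Big(0,\ \sum_k\upsilon_k\int f_kf_k^\T\,dP_k\Big).
\end{equation}
With $f_k=\varphi_k/\upsilon_k$ this reads $n^{-1/2}Z_n\tod N(0,\Sigma)$, and Theorem~\ref{thm:clt} follows from \eqref{eq:main}. \qed

\vspace{6pt}\noindent\textit{A4. Proof of Theorem~\ref{thm:eff}}\vspace{2pt}\par

Le Cam's lemmas are used in the following form \citep[Lemma~6.4, Theorem~6.6 and Example~6.7]{vdV}. Let $L_n$ be the likelihood ratio of $P^{n,s}$ to $P$, and suppose that $(S_n,L_n)\tod(S,L)$ under $P$, with $EL=1$. Then terms that are $o_P(1)$ under $P$ remain so under $P^{n,s}$, and under $P^{n,s}$ the law of $S_n$ tends to $A\mapsto E\{1(S\in A)L\}$. If $(S,\log L)$ is jointly normal, this is the law of $S+\cov(S,\log L)$.

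\emph{Likelihood ratio.} Take any design with $N_n/n\to\upsilon$ in probability. For a score $s$, put
\[
u_i=\sum_kX_{i,k}s_k(Y_i),\qquad I=\sum_k\upsilon_k\int s_k^2\,dP_k,\qquad\delta=\sum_k\int\varphi_ks_k\,dP_k.
\]
The assignment probabilities cancel, so $L_n=\prod_{i\leq n}(1+n^{-1/2}u_i)$. Applying (M2) to $\sum_{i\leq n}X_{i,k}\{s_k^2(Y_i)-\int s_k^2\,dP_k\}$ gives $n^{-1}\sum_{i\leq n}u_i^2\to I$ in probability. Hence
\begin{equation}
\label{eq:lan}
\log L_n=n^{-1/2}\sum_{i\leq n}u_i-I/2+o_P(1).
\end{equation}
By \eqref{eq:clt}, the pair $(n^{-1/2}Z_n,\log L_n)$ is asymptotically normal with cross-covariance $\delta$. Its second component has limit $N(-I/2,I)$, so $EL=1$. Expanding the double integral that defines the net benefit gives $\Delta^{n,s}=\Delta+n^{-1/2}\delta+O(n^{-1})$, and so
\begin{equation}
\label{eq:shift}
n^{1/2}\{\rho(\Delta^{n,s})-\upsilon\}\to G\delta.
\end{equation}

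\emph{Lower bound.} Fix $a$, put $v=a^\T Va$, and let $w$ be the supremum in \eqref{eq:minimax}. Assume $v>0$ and $w<\infty$, since otherwise there is nothing to prove. Under $P$, the pair
\[
\big(n^{1/2}a^\T(T_n-\upsilon),\ n^{-1/2}a^\T GZ_n\big)
\]
is tight. Along a subsequence it tends in law to some $(\eta,\zeta)$, with $E\eta^2\leq w$ and $\zeta\sim N(0,v)$.

For real $t$, choose $s_k=t\,a^\T G\varphi_k/\upsilon_k$. Then $\sum_{i\leq n}u_i=t\,a^\T GZ_n$, $I=t^2v$ and $a^\T G\delta=tv$. Write $E_t(\,\cdot\,)=E(\,\cdot\;e^{t\zeta-t^2v/2})$; under this law $\zeta\sim N(tv,v)$. By \eqref{eq:lan}, \eqref{eq:shift} and Le Cam's lemmas, the law of $\eta-tv$ under $E_t$ is that of $a^\T x$ under $H_s$. Thus $E_t(\eta-tv)^2\leq w$ for every $t$.

Let $\mu(t)=E_t\eta$. Differentiation under the expectation is allowed because $E\eta^2<\infty$ and $\zeta$ is normal. The Cauchy--Schwarz inequality gives
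\[
\mu(t)\geq tv-w^{1/2},\qquad \mu'(t)=E_t\{(\eta-tv)(\zeta-tv)\}\leq(wv)^{1/2}.
\]
Letting $t\to\infty$ forces $v\leq(wv)^{1/2}$, which is \eqref{eq:minimax}. If $T_n$ is regular and its limit law has mean $\beta$, apply \eqref{eq:minimax} to $T_n-n^{-1/2}\beta$ to obtain $a^\T V'a\geq a^\T Va$. This proves (ii).

\emph{Attainment.} Under design \eqref{eq:design}, \eqref{eq:main} gives $n^{1/2}(N_n/n-\upsilon)=n^{-1/2}GZ_n+o_P(1)$. By Le Cam's lemmas, its limit law under $P^{n,s}$ is $N(G\delta,V)$. Subtracting \eqref{eq:shift} proves (i). \qed

\end{document}
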